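# The Exact Optimal Load of Heterogeneous Coded Distributed Computing for Nondegenerate Networks of Small Nodes at Integer Computation Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woolsey, Chen and Ji showed that a Coded Distributed Computing (CDC) network with unequal nodes can beat the homogeneous computation-communication trade-off if its reduce functions are also assigned unequally. They asked for the information-theoretic limit when neither the file mapping nor the function assignment is fixed. We determine this limit exactly at every feasible integer computation load $r\ge2$, under two conditions. Each node can store at most an $r^{-C_0}$ fraction of the files, where $C_0$ is an absolute constant, and the capacities satisfy an explicit nondegeneracy condition. The number of distinct capacities and their ratios are unrestricted. Every hypercuboid network with such small nodes is nondegenerate. For degenerate networks of small nodes, our formula is correct up to the cube of the largest capacity. The optimal design gives all reduce functions to the largest nodes that together hold $r-1$ copies of the library. The converse applies hypercontractivity to the slack in the standard entropy bound.

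**Index Terms.** Coded Distributed Computing, heterogeneity, function assignment, communication load, converse, hypercontractivity.

## I. Introduction

In MapReduce, nodes compute intermediate values (IVs) from the files they store, exchange IVs in a Shuffle phase, and evaluate reduce functions. Li *et al.* [1] showed that mapping every file $r$ times allows each transmission to serve $r$ nodes. For $K$ identical nodes with equally many reduce functions, the resulting communication load $\frac1r(1-\frac rK)$ is optimal.

Much less is known about unequal nodes. Kiamari *et al.* [3] solved the three-node case with a uniform function assignment. Xu and Tao [4] designed schemes for arbitrary capacities that are within a constant factor of the optimum of an equivalent homogeneous network; see also [5]. Wang and Wu [6] gave sufficient conditions for optimality when the file mapping and the function assignment are both prescribed.

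Woolsey, Chen and Ji [2] made the function assignment part of the design. Their hypercuboid scheme gives more functions to nodes with more storage, and its load can fall below the bound of [1]. Their converse is tight within a factor $2r/(r-1)$, and it applies only to their own mapping and assignment. They closed by asking for a converse that assumes nothing beyond the storage and computation constraints.

This question is difficult because the traffic is bilinear in the mapping and the assignment, so the usual symmetrization argument is unavailable. Moreover, many designs serve $r$ nodes with every transmission and still have different loads. Our contributions are as follows.

- First, we give a design for arbitrary capacities of at most half the library and every feasible integer $r\ge2$. On every hypercuboid network, its load is at most $(r-1)/r$ times that of [2].
- Second, we prove that this design is exactly optimal over all mappings, assignments and shuffles when the nodes are small and the network is nondegenerate. The shuffle may be nonlinear, and different files may have different numbers of copies. To our knowledge, no earlier exact solution of this joint problem allows an unbounded number of distinct capacities.
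- Third, under the same conditions, we show that the optimal assignment is forced, except among nodes tied at one threshold capacity. Nodes below the threshold receive no functions. The optimal load can be irrational, in which case no finite scheme attains it.

The design combines two known ideas. The division into *solvers* and transmitting *helpers* is due to Yu *et al.* [7], who used it for identical servers. Batches whose sizes are products of node weights appear in the caching scheme of Saeedi Bidokhti *et al.* [8], and in statistics as maximum-entropy sampling [9]. The main novelty here is the converse. It starts from the entropy recursion of [1], [7]. Its use of hypercontractivity is inspired by work on ordering problems "above average" [11].

Section II gives the model. Section III presents the design and its optimality. Section IV compares it with [2], and Section V concludes. Proofs are in the appendices.

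*Notation Convention.* We write $[n]=\{1,\dots,n\}$, $A+k=A\cup\{k\}$ and $A-k=A\setminus\{k\}$. For a real number $z$, $z^-=\max(-z,0)$. For a vector $x$, we put
$$x(U)=\sum_{k\in U}x_k,\qquad x_U=\prod_{k\in U}x_k,\qquad e_n(x)=\sum_{|U|=n}x_U .$$
The vector $x^{-c}$ is $x$ with entry $c$ set to zero. Throughout, $t=r-1$.

## II. Network Model and Problem Formulation

We use the model of [1], [2]. There are $K$ nodes, $N$ files and $Q$ reduce functions. Function $i$ needs one IV $v_{i,j}$ from each file $j$. The IVs are independent uniform strings of $T$ bits.

Node $k$ stores a set $\mathcal M_k$ of files and computes all their IVs. The functions are partitioned into sets $\mathcal W_1,\dots,\mathcal W_K$, some possibly empty. We call $w_k=|\mathcal W_k|/Q$ the *share* of node $k$. Node $k$ broadcasts a message $X_k$, which is any function of its computed IVs. From the messages and its own IVs, it must recover $v_{i,j}$ for all $i\in\mathcal W_k$ and $j\in[N]$. The communication load $L$ is the total message length divided by $QNT$.

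The network is described by capacities $\frac12\ge\mu_1\ge\dots\ge\mu_K>0$. The computation load $r$ is an integer with $2\le r\le\sum_k\mu_k$.

**Definition 1.** The optimal load $L^*(r)$ is the infimum of $L$ over all $N,Q,T$, file mappings, function assignments and shuffles such that
$$|\mathcal M_k|\le\mu_kN\ \text{ for all }k,\qquad \sum_k|\mathcal M_k|\le rN .$$

A *hypercuboid network*, the setting of [2], consists of $r$ node sets of sizes $2\le m_1\le\dots\le m_r$. Each node of the $i$-th set has capacity $1/m_i$. The scheme of [2] achieves
$$L_{\rm c}=\frac r{r-1}\Big(\sum_{i=1}^r\frac{m_i}{m_i-1}\Big)^{-1}. \tag{1}$$

## III. Weighted Helper-Solver Computing Approach

### A. An Example

Take $r=3$ and $(m_1,m_2,m_3)=(2,3,4)$. The four smallest nodes each store a different quarter of the library and receive no functions. The two largest nodes get weight $\sqrt3$ and the three middle nodes get weight $1$. Shares are proportional to these weights.

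Split each quarter into ten batches, one for each pair of weighted nodes, and store each batch at its pair. The size of a batch is proportional to the product of the two weights. The large pair, the six mixed pairs and the three middle pairs then have total weights $3$, $6\sqrt3$ and $3$. Hence the large nodes together hold one copy of the library, and so do the middle nodes.

For each triple of weighted nodes, each small node sends one XOR. Its three terms are the IVs that a member of the triple needs from the batch stored by the other two. Each term has length proportional to the product of all three weights, so no padding is needed. The load is $1/(3\sqrt3)\approx0.192$, whereas (1) gives $9/31\approx0.290$.

### B. General Scheme

**Node Grouping:** Let $b$ be the least index with $\mu_1+\dots+\mu_b\ge t$, and put
$$\alpha=\mu_1+\dots+\mu_b-t\in[0,\mu_b).$$
Nodes $k<b$ are *solvers*, nodes $k>b$ are *helpers*, and node $b$ is the *pivot*. The pivot uses capacity $\alpha$ as a helper and the rest as a solver.

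For a nonnegative vector $x$, let $P_x(U)=x_U/e_t(x)$ on sets of size $t$. For a node $c$, define a random set with law $\Pi_{x,c}$ as follows. With probability $1-\alpha$, draw it from $P_x$. With probability $\alpha$, draw a set from $P_{x^{-c}}$ and add $c$.

**Lemma 1.** There is a unique probability vector $\bar w$ with support $[b]$ such that a set drawn from $\Pi_{\bar w,b}$ contains each $k\le b$ with probability $\mu_k$.

*Proof:* See Appendix A, where $\bar w$ is obtained by minimizing a convex function. ∎

**Function Assignment:** Node $k$ receives the share $\bar w_k$.

**File Mapping:** Put $\alpha_b=\alpha$, and choose $\alpha_j\in[0,\mu_j]$ for $j>b$ so that $\sum_{j\ge b}\alpha_j=1$. This is possible because $\sum_k\mu_k\ge r$. For every $j\ge b$ and every $t$-set $U\subseteq[b]-j$, form a batch $\mathcal B_{j,U}$ containing a fraction $\alpha_jP_{\bar w^{-j}}(U)$ of the files. Store it at the nodes of $U+j$.

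**Shuffle Method:** For every $r$-set $V\subseteq[b]-j$, node $j\ge b$ broadcasts
$$\bigoplus_{k\in V}\big(v_{i,n}: i\in\mathcal W_k,\ n\in\mathcal B_{j,V-k}\big). \tag{2}$$

### C. Achievable Trade-off between Computation and Communication Loads

**Theorem 1.** For all capacities and integers $r$ as in Section II,
$$L^*(r)\le\bar L:=\frac1r\sum_{k\le b}\bar w_k(1-\mu_k). \tag{3}$$
If $\alpha=0$, then $\bar L=e_r(\bar w)/e_{r-1}(\bar w)$.

*Proof:* See Appendix A. ∎

### D. Optimality

Put $\kappa=1$ if $\alpha=0$, and $\kappa=\min(\alpha,\mu_b-\alpha)/\mu_b$ otherwise.

**Theorem 2.** There is an absolute constant $C_0$ such that the following holds for all capacities and integers $r$ as in Section II.

1. If $\mu_1\le\kappa^4r^{-C_0}$, then
$$L^*(r)=\bar L .$$
Moreover, every scheme with load $L\le1/r$ and shares $w$ satisfies
$$L\ge\bar L+\frac1{4r}\sum_k|\mu_k-\mu_b|\,|w_k-\bar w_k| . \tag{4}$$
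2. If only $\mu_1\le r^{-C_0}$, then $\bar L-\mu_1^3\le L^*(r)\le\bar L$.

*Proof:* See Appendices B–E. ∎

**Remark 1.** We call the nodes *small* if $\mu_1\le r^{-C_0}$, and the network *nondegenerate* if also $\kappa\ge(r^{C_0}\mu_1)^{1/4}$. A network of small nodes is degenerate only when $\alpha/\mu_b$ is nonzero and lies within $(r^{C_0}\mu_1)^{1/4}$ of $0$ or $1$.

**Remark 2.** The proof has three steps. Appendix B attaches to each node a polynomial of degree $r$ that measures what the node transmits. In a good scheme this polynomial is almost nonnegative, and hypercontractivity then bounds its coefficients. Appendix C uses these bounds to compare an arbitrary mapping with the product mapping for the same shares. Appendices D and E show that a solver cannot exceed its share $\bar w_k$ without a coding loss larger than the resulting gain in local computation.

## IV. Discussions

### A. Hypercuboid Networks

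In a hypercuboid network the first $r-1$ node sets hold exactly $t$ copies of the library. Thus $\alpha=0$ and $\kappa=1$.

**Theorem 3.** Every hypercuboid network satisfies $\bar L\le\frac{r-1}rL_{\rm c}$. If $m_1\ge r^{C_0}$, then $L^*(r)=e_r(\bar w)/e_{r-1}(\bar w)$, which does not depend on $m_r$. For $r=3$ and $m_1\ge3^{C_0}$, this equals
$$L^*(3)=\frac13\sqrt{\Big(1-\frac1{m_1}\Big)\Big(1-\frac1{m_2}\Big)} . \tag{5}$$

*Proof:* See Appendix F. ∎

If $m_2=m_1+1$, then (5) is irrational because $m_1^2-1$ is not a square. Every finite scheme has a rational load, so none attains the optimum.

The assignment in [2] gives every node a positive share. If $m_1\ge r^{C_0}$ and $m_r>m_{r-1}$, then (4) shows that this assignment is strictly suboptimal, whatever mapping and shuffle accompany it.

### B. Limitations

We have not computed or optimized $C_0$. Theorem 2 covers fixed $r$ and also $r$ growing as a small power of $1/\mu_1$. It does not certify small networks such as that of Section III-A. The design also generally uses more batches than the hypercuboid, and we make no claim about the number of files.

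## V. Conclusions and Future Directions

We determined the optimal load of heterogeneous CDC, with free file mapping and function assignment, for nondegenerate networks of small nodes at integer computation loads $r\ge2$. This answers the question of [2] for all hypercuboid networks whose sides have length at least $r^{C_0}$. It remains open whether (3) is exact for degenerate networks and for all capacities up to $1/2$. Non-integer computation loads, and separate limits on the number of functions per node, are not treated here.

## Appendix A: Proofs of Lemma 1 and Theorem 1

Put $\mu'_k=\mu_k$ for $k<b$ and $\mu'_b=\mu_b-\alpha>0$. These numbers sum to $t$, so $b\ge2t$. For $\lambda\in\mathbb R^b$ and $x_k=e^{\lambda_k}$, let
$$\Phi(\lambda)=(1-\alpha)\log e_t(x)+\alpha\log e_t(x^{-b})-\langle\mu',\lambda\rangle .$$
The conditions of Lemma 1 say exactly that $\nabla\Phi=0$. The function $\Phi$ is invariant under adding a constant to all coordinates. It is strictly convex modulo this shift, because $P_x$ charges all $t$-subsets of $[b]$.

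To see that a minimizer exists, write $\mu'=(1-\alpha)\xi+\alpha\xi'$, where
$$\xi_b=\frac{\mu_b'}{1-\alpha},\qquad \xi'_b=0,\qquad \xi_k=\mu_k\frac{t-\xi_b}{t-\mu'_b},\qquad \xi'_k=\frac{t\mu_k}{t-\mu'_b}\quad(k<b).$$
Both vectors sum to $t$, with $0<\xi_k\le\frac12$ and $0\le\xi'_k\le1$. The logarithm of $e_t$ is at least the sum of the $t$ largest available $\lambda_k$. Hence $\log e_t(x^{-b})\ge\langle\xi',\lambda\rangle$, while $\log e_t(x)-\langle\xi,\lambda\rangle\to\infty$ as $\max\lambda-\min\lambda\to\infty$. So $\Phi$ has a minimizer, unique up to the shift. Normalizing $x$ proves Lemma 1.

By Lemma 1, the mapping respects the capacities, and every file has $r$ copies. Each term of (2) has normalized length $\alpha_j\bar w_V/e_t(\bar w^{-j})$. The sender knows all terms, and each $k\in V$ knows all but its own. Every missing IV occurs exactly once. The load is therefore $1/r$ times the total demand, which gives (3). When $\alpha=0$, summing the lengths gives $e_r(\bar w)/e_t(\bar w)$.

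To obtain integer sizes, shrink all batches by a factor $1-\epsilon$, round batches and shares, and pad the terms of (2) with zeros. Store each leftover file once in the freed space and unicast its IVs. Letting $N,Q\to\infty$ and then $\epsilon\to0$ proves Theorem 1. ∎

## Appendix B: The Slack in the Entropy Bound

In Appendices B–E we assume $\mu_1\le r^{-C_0}$ and put $\omega=8\mu_1$. **Both $x\lesssim y$ and $x=O(y)$ mean $|x|\le r^Cy$ for an absolute constant $C$.** Only a fixed number of such constants occur, and $C_0$ is chosen last. In particular, any factor $O(\sqrt\omega)$ may be assumed smaller than any prescribed fixed power of $1/r$.

Since $\bar L<1/r$, it suffices to consider a scheme with $L\le1/r$. Let $\mathbf S$ be the set of nodes storing a uniformly random file. It is nonempty, since every file must be mapped. If necessary, add nodes to $\mathbf S$ at random so that $\mathbb E|\mathbf S|=r$, while keeping $\Pr(k\in\mathbf S)\le\mu_k$. Define
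$$a_S=\Pr(\mathbf S=S),\qquad q(A)=\Pr(\mathbf S\subseteq A),\qquad \varepsilon=L-\tfrac1r\big(1-\langle w,\mu\rangle\big),$$
$$\eta_k=\Pr(k\in\mathbf S,\ |\mathbf S|\ne r),\qquad u_k=\mu_k-\Pr(k\in\mathbf S,\ |\mathbf S|=r)\ge0 .$$

Let $Y_A$ consist of all IVs computed or needed by nodes outside $A$. With $X=(X_1,\dots,X_K)$, put
$$f(A)=\frac{H(X\mid Y_A)}{QNT},\qquad g(A)=\sum_{\emptyset\ne S\subseteq A}a_S\frac{w(A\setminus S)}{|S|},\qquad \sigma=f-g .$$
The inequality $f\ge g$ is the standard bound of [1], [7]. We study its slack $\sigma$.

For an $r$-set $B$ and sets $A,U$, none containing $k$, define
$$\beta_{k,B}=\sum_{j\in B}w_ja_{B-j+k}-tw_ka_B,\qquad h_k(A)=\sum_{B\subseteq A}\beta_{k,B},\qquad \tau_k(U)=\sum_{B\supseteq U}\beta_{k,B}.$$
Write $\tau_k=\tau_k(\emptyset)$. For orientation, $\tau_k/r$ is the load sent by node $k$ in the design of Section III.

**Lemma 2.** We have $\sigma\ge0$, and the average of $\sigma$ over the sets of any fixed size is at most $\varepsilon$. Moreover,
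$$w_k\le\omega,\qquad 0\le\varepsilon\le\omega,\qquad \sum_k\eta_k\lesssim\varepsilon,\qquad \langle w,u\rangle\lesssim\varepsilon, \tag{6}$$
$$h_k(A)\ge r\big(\sigma(A)-\sigma(A+k)-\eta_k\big)\qquad(k\notin A). \tag{7}$$

*Proof:* Let $f_k(A)=H(X_k\mid X_1,\dots,X_{k-1},Y_A)/(QNT)$, so that $f(A)=\sum_{k\in A}f_k(A)$. Let $I_k$ and $V_k$ be the IVs that node $k$ computes and needs. For $k\in A$, the chain rule and decodability give
$$QNT\big(f(A)-f_k(A)\big)\ge H(X\mid Y_A,I_k)=H(V_k\mid Y_A,I_k)+H(X\mid Y_{A-k}).$$
Enlarging $\mathbf S$ only decreased $q$. Therefore
$$f(A)-f(A-k)-w_kq(A-k)\ge f_k(A)\ge0. \tag{8}$$
Comparing coefficients of $a_S$ shows that
$$\sum_{k\in A}\big[g(A-k)+w_kq(A-k)\big]=(|A|-1)g(A).$$
Summing (8) over $k\in A$ thus gives $(|A|-1)\sigma(A)\ge\sum_{k\in A}\sigma(A-k)$. Also, $g$ vanishes on sets of size at most one, and $f(\emptyset)=0$. By induction $\sigma\ge0$, and its averages increase with the set size up to $\sigma([K])$.

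Substituting $f=g+\sigma$ in (8) gives, for $k\notin A$,
$$\sum_{k\in S\subseteq A+k}a_S\frac{w(A\setminus S)}{|S|}-w_k\sum_{\emptyset\ne S\subseteq A}a_S\Big(1-\frac1{|S|}\Big)\ge\sigma(A)-\sigma(A+k). \tag{9}$$
The terms with $|S|=r$ sum to $h_k(A)/r$, and the others sum to at most $\eta_k$. This proves (7).

Put $n=|\mathbf S|$. By Jensen's inequality,
$$\tfrac1r\ge f([K])\ge g([K])\ge\mathbb E[1/n]-\mu_1\ge\tfrac1r-\mu_1 .$$
Hence $\sigma([K])\le\mu_1$ and $\mathbb E[1/n]\le\frac12+\mu_1$. Taking $A=[K]-k$ in (9) gives $w_k(\frac12-2\mu_1)\le2\mu_1$, so $w_k\le\omega$.

Next, use the identity
$$\frac{1-w(\mathbf S)}n-\frac{1-w(\mathbf S)}r=\frac{r-n}{r^2}+\frac{(r-n)^2}{r^2n}-\frac{w(\mathbf S)(r-n)}{rn}.$$
The first term on the right has mean zero. When $n<r$, we have $rw(\mathbf S)\le r^2\omega\le\frac12$. Taking expectations and using $L\ge f([K])$, we obtain
$$\varepsilon\ge\sigma([K])+\mathbb E\frac{(r-n)^2}{2r^2n}+\frac1r\big(\langle w,\mu\rangle-\mathbb Ew(\mathbf S)\big).$$
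All three terms are nonnegative. For $n\ne r$ we have $(r-n)^2/n\ge n/(r+1)^2$, so the second term bounds $\sum_k\eta_k$. The third then bounds $\langle w,u\rangle$. Finally, $L\le1/r$ gives $\varepsilon\le\omega$. ∎

Applying Lemma 2 to the schemes of Theorem 1 and passing to the limit shows that also $\bar w_k\le\omega$.

**Lemma 3.** For every node $k$ and $1\le n\le r$,
$$\Big(\sum_{|U|=n,\ k\notin U}\tau_k(U)^2\Big)^{1/2}\lesssim(3r^3)^{n/2}\big(|\tau_k|+\varepsilon\big). \tag{10}$$

*Proof:* Let $A$ contain each element of $[K]-k$ independently with probability $p=r/(r+1)$. We use the general hypercontractive inequality [10, Theorem 10.21] in the following form. For $\ell>2$, a polynomial $h$ of degree at most $d$ in these indicators satisfies
$$\|h\|_\ell\le(\ell(r+1))^{d/2}\|h\|_2 .$$

The polynomial $h=h_k$ has degree at most $r$ and mean $p^r\tau_k$. Lemma 2 gives $\mathbb E\sigma(A+k)\le\varepsilon/p$. By (7), $\mathbb Eh^-\lesssim\varepsilon$, and hence $\|h\|_1\lesssim|\tau_k|+\varepsilon$.

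The case $\ell=4$, together with $\|h\|_2^3\le\|h\|_1\|h\|_4^2$, gives $\|h\|_2\le(4(r+1))^r\|h\|_1$. Now take $\ell=2r$, with conjugate exponent $\ell'$. By interpolation,
$$\|h\|_{\ell'}\le\|h\|_1^{1-1/r}\|h\|_2^{1/r}\le4(r+1)\|h\|_1 .$$
The degree-$n$ Fourier component $h^{=n}$ satisfies $\|h^{=n}\|_2^2\le\|h\|_{\ell'}\|h^{=n}\|_\ell$. Consequently,
$$\|h^{=n}\|_2\le4(r+1)(2r(r+1))^{n/2}\|h\|_1 .$$
In the orthonormal $p$-biased basis, the coefficient of an $n$-set $U$ is $p^rr^{-n/2}\tau_k(U)$. Since $p^r\ge1/e$, Parseval's identity proves (10). ∎

**Lemma 4.** We have $\tau_k^-\lesssim\varepsilon$. If $0\le\phi_k\le\omega$ and $\sum_k\phi_k\le t$, then
$$\sum_k\phi_k\tau_k^-\le\Big(\frac{rt}2+O(\sqrt\omega)\Big)\varepsilon. \tag{11}$$

*Proof:* For $j\ne k$, apply (7) to $h_k([K]-k)$ and to $h_j([K]-j-k)$:
$$\tau_k\ge r\big(\sigma([K]-k)-\varepsilon-\eta_k\big),\qquad \tau_j-\tau_j(\{k\})\ge-r\big(\sigma([K]-k)+\eta_j\big).$$
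The first inequality gives $\tau_k^-\lesssim\varepsilon$. Let $J=\{k:\tau_k<0\}$. Adding the two inequalities gives, for distinct $j,k\in J$,
$$\tau_j^-+\tau_k^-\le r\varepsilon+|\tau_j(\{k\})|+r\eta_j+r\eta_k .$$
Multiply by $\phi_j\phi_k$ and sum over ordered pairs. For $j\in J$, Cauchy–Schwarz and (10) give $\sum_k\phi_k|\tau_j(\{k\})|\lesssim\sqrt\omega\,\varepsilon$. The $\eta$ terms and the omitted diagonal contribute $O(\phi(J)\omega\varepsilon)$. Thus
$$2\phi(J)\sum_k\phi_k\tau_k^-\le r\varepsilon\,\phi(J)^2+O\big(\phi(J)\sqrt\omega\,\varepsilon\big),$$
which proves (11). ∎

## Appendix C: Comparison with a Product Mapping

If $\alpha>0$, fix a node $c$, to be chosen in Appendix D. It plays the role of the pivot in the given scheme. **If $\alpha=0$, there is no such node.** In that case "$k\ne c$" means all $k$, every term that refers to $c$ is omitted, and $\Pi_{w,c}=P_w$.

Let $\mathbf U$ have law $\Pi_{w,c}$, which is well defined because $w_k\le\omega$. Put $\nu_k=\Pr(k\in\mathbf U)$ and
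$$\delta(U)=\Pr(U\subseteq\mathbf S,\ |\mathbf S|=r)-\Pr(U\subseteq\mathbf U).$$
Write $\delta_k=\delta(\{k\})=\mu_k-u_k-\nu_k$ and $\Gamma=\sum_kw_k|\delta_k|$.

**Lemma 5.** For $k\ne c$,
$$\delta_k=\tau_k+tw_k\langle w,\delta\rangle+O(\sqrt\omega)\big(|\delta_k|+w_k\Gamma+\varepsilon\big). \tag{12}$$

*Proof:* Let $m$ be any measure on subsets of $[K]$, and let $\rho(U)=\sum_{S\supseteq U}m_S$. For $k\notin U$, separating $j\in U$ from $j\notin U$ gives
$$\begin{aligned}\sum_{B\supseteq U,\ k\notin B}\Big(\sum_{j\in B}w_jm_{B-j+k}-tw_km_B\Big)={}&\sum_{j\in U}w_j\big[\rho(U-j+k)-\rho(U+k)\big]\\&+\sum_{j\notin U+k}w_j\big[\rho(U+k)-\rho(U+j+k)\big]\\&-tw_k\big[\rho(U)-\rho(U+k)\big].\end{aligned}$$
When $m$ is the restriction of $a$ to $r$-sets, the left side is $\tau_k(U)$. For either component of $\Pi_{w,c}$ and $k\ne c$, every summand on the left vanishes by the product form. Subtracting, we obtain
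$$\begin{aligned}\big(1-2w(U)+(t-1)w_k\big)\delta(U+k)={}&\tau_k(U)+tw_k\delta(U)-\sum_{j\in U}w_j\delta(U-j+k)\\&+\sum_{j\notin U+k}w_j\delta(U+j+k).\end{aligned} \tag{13}$$
By (6), $\delta(\emptyset)=O(\varepsilon)$. The case $U=\emptyset$ therefore reads
$$\delta_k=\tau_k+\sum_{j\ne k}w_j\delta(\{j,k\})+O(\omega)\big(|\delta_k|+\varepsilon\big). \tag{14}$$

To estimate the sum in (14), define
$$M_{k,n}=\sum_{|U|=n,\ k\notin U}w_U|\delta(U+k)|,\qquad \Gamma_n=\sum_{|U|=n}w_U|\delta(U)| .$$
Note that $M_{k,n}=0$ for $n\ge r$. Multiply (13) by $w_U$ and sum absolute values. Using (10) and $\sum_{|U|=n}w_U^2\le\omega^n$, we get for $1\le n\le t$
$$M_{k,n}\le O\big((3r^3\omega)^{n/2}\big)\big(|\tau_k|+\varepsilon\big)+2tw_k\Gamma_n+2\omega M_{k,n-1}+2rM_{k,n+1}. \tag{15}$$

Put $M_k=\sum_{n\ge1}(8r)^nM_{k,n}$ and $M=\sum_{k\ne c}w_kM_k$. Every set of size at least two has an element other than $c$, so $\sum_{n\ge2}(8r)^n\Gamma_n\le8rM$. Also, (14) gives $|\tau_k|\lesssim|\delta_k|+M_k+\varepsilon$.

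Multiply (15) by $(8r)^n$ and sum over $n\ge1$. The last term contributes at most $M_k/4$. After absorbing the multiples of $M_k$, we have
$$M_k\lesssim\sqrt\omega\big(|\delta_k|+\varepsilon\big)+w_k(\Gamma+M).$$
Summing with weights $w_k$ gives $M\lesssim\sqrt\omega(\Gamma+\varepsilon)$. With $R_k=|\delta_k|+w_k\Gamma+\varepsilon$, it follows that
$$M_k\lesssim R_k,\qquad |\tau_k|\lesssim R_k,\qquad w_kM\lesssim\sqrt\omega R_k .$$
Repeating the summation over $n\ge2$ only gives
$$M_{k,2}\lesssim\omega R_k+w_kM+\omega M_k\lesssim\sqrt\omega R_k .$$

Finally, take $U=\{j\}$ in (13), multiply by $w_j$ and sum without absolute values. The preceding bounds and (10) give
$$\sum_{j\ne k}w_j\delta(\{j,k\})=tw_k\langle w,\delta\rangle+O(\sqrt\omega R_k).$$
Substituting in (14) proves (12). ∎

## Appendix D: Comparison of the Shares

Let $x$ be one of $w,\bar w,w^{-c},\bar w^{-b}$, and put $E_n(x)=n!\,e_n(x)$. This is the probability that $n$ independent draws from $w$ or $\bar w$ are distinct and avoid the deleted node, if any. Hence $E_n(x)=1-O(\omega)$ for $n\le t$. The identity
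$$e_n(x^{-k})=\sum_{i=0}^n(-x_k)^ie_{n-i}(x) \tag{16}$$
shows that a set drawn from $P_x$ contains $k$ with probability $F_x(x_k)$, where
$$F_x(s)=\sum_{i=1}^t(-1)^{i-1}\frac{t!}{(t-i)!}\,\frac{E_{t-i}(x)}{E_t(x)}\,s^i. \tag{17}$$
In particular, $F_x'(s)=t+O(\omega)$ on $[0,\omega]$.

Let $\bar F=(1-\alpha)F_{\bar w}+\alpha F_{\bar w^{-b}}$, and define $y_k\in[0,\omega]$ by $\bar F(y_k)=\mu_k$. Then $\bar w_k=y_k$ for every solver, and
$$y_k=(1+O(\omega))\frac{\mu_k}t,\qquad y_k-y_b=(1+O(\omega))\frac{\mu_k-\mu_b}t. \tag{18}$$
The pivot satisfies $\mu_b=\alpha+(1-\alpha)F_{\bar w}(\bar w_b)$. Equivalently, $\bar F(y_b)-\bar F(\bar w_b)=\alpha\big(1-F_{\bar w^{-b}}(\bar w_b)\big)$. Hence
$$\bar w_b=(1+O(\omega))\frac{\mu_b-\alpha}t,\qquad \bar z:=y_b-\bar w_b=(1+O(\omega))\frac\alpha t. \tag{19}$$

Put $z_k=y_k-w_k$ and $\zeta=w_c-\bar w_b$, and define
$$\Theta=\sum_k|y_k-y_b|\,|w_k-\bar w_k|,\qquad G=\sum_kw_k|z_k|,\qquad \bar G=\bar w_b\bar z,$$
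$$\gamma=\langle w,z\rangle-\bar G,\qquad \Xi=G-\bar G+2\Theta,$$
$$D_c=\Theta+\sum_{k\ne c}w_k|z_k|+(y_b+w_c)\big(|\zeta|+|y_c-y_b|\big).$$
Our error terms will be proportional to $D_c$, and $\Xi$ will pay for them.

Call a pair $(c,D)$ *admissible* if $D\ge D_c$ and at least one of the following holds:

- $z_c\ge0$;
- $c=b$ and $D\ge y_b^2$.

When $\alpha=0$, admissibility just means $D\ge\Theta+G$.

**Lemma 6.** We have $\Xi\ge0$. There is an admissible pair with $D\lesssim\Xi/\kappa^2$, and there is one with $D\lesssim\Xi+\omega^2$.

*Proof:* If $\alpha=0$, then $\bar G=0$ and $D=\Xi$ works. Assume $\alpha>0$. The quantities $\Theta,G,\bar G,\Xi,D_c$ are homogeneous of degree two in $(w,\bar w,y)$, so we rescale to $y_b=1$.

Put $\theta=\bar w_b$, $d=\min(\theta,1-\theta)$ and $\psi(x)=x(1-x)$. Then $\bar G=\psi(d)$, and $d\ge\kappa/2$ by (18) and (19). Let $x_k=1-z_k$ for $k<b$ and $x_k=w_k$ for $k\ge b$. Then $\sum_kx_k=\theta+b-1$, and
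$$\big|\,w_k|z_k|-|\psi(x_k)|\,\big|\le|y_k-1|\,|w_k-\bar w_k|. \tag{20}$$
Let $d_k$ be the distance from $x_k$ to the integers. We have $|\psi(x_k)|\ge\psi(d_k)$. If $x_k\notin[0,1]$, this improves to $|\psi(x_k)|\ge\psi(d_k)+2d_k^2$.

Choose $c$ to maximize $d_c$, and put $s=\sum_{k\ne c}d_k$. Then $x_c-\theta$ is within $s$ of an integer, so $|d_c-d|\le s$. Therefore
$$\sum_k\psi(d_k)-\psi(d)\ge s(1-d_c)+(d_c-d)(1-d_c-d)\ge sd .$$
Together with (20), this gives
$$\Xi\ge\Theta+sd+2d_c^2\,\mathbf 1\{x_c\notin[0,1]\}\ge0. \tag{21}$$

Suppose that $\Xi\le d^2/8$. Then $s\le\Xi/d\le d/8$ and $d_c\ge7d/8$. By (21), $x_c\in[0,1]$, and hence $|x_c-\theta|\le s$. If $c\ne b$, then $|w_c-\bar w_c|\ge d_c$. So in all cases
$$|y_c-1|\le\frac{\Theta}{d_c}\le\frac{8\,\Xi}{7d}\le\frac d7,\qquad |\zeta|\le s+|y_c-1| .$$
It follows that $w_c\le2$ and $z_c\ge d-|\zeta|-|y_c-1|>0$. By (20), $w_c|z_c|\ge\bar G-s-\Theta$, so $\sum_{k\ne c}w_k|z_k|\le\Xi+s$. Thus $(c,D_c)$ is admissible and $D_c\lesssim\Xi/\kappa$.

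For any value of $\Xi$, the pair $(b,D_b+1)$ is admissible, and
$$D_b+1\le\Theta+G+(1+w_b)^2+1\lesssim\Xi+1 .$$
Here we used $(1+w_b)^2\lesssim w_b|1-w_b|+1$ and $G+\Theta\le\Xi+\frac14$. If $\Xi>d^2/8$, the bound is $O(\Xi/\kappa^2)$. In the original scale it is always $O(\Xi+\omega^2)$. ∎

**Lemma 7.** For an admissible pair $(c,D)$ and $k\ne c$,
$$z_k\ge\frac{\tau_k}t+w_k\gamma-O(\sqrt\omega)\big(|z_k|+w_kD+\Theta+\varepsilon\big). \tag{22}$$

*Proof:* Let $p_i(x)=\sum_kx_k^i$. For $i\ge2$ and $\chi(s)=s^{i-1}$,
$$\begin{aligned}p_i(w)-p_i(\bar w)={}&\sum_kw_k\big[\chi(w_k)-\chi(y_k)\big]-\bar w_b\big[\chi(\bar w_b)-\chi(y_b)\big]\\&+\sum_k(w_k-\bar w_k)\big[\chi(y_k)-\chi(y_b)\big].\end{aligned}$$
The term $k=c$ of the first sum combines with the subtracted term to give
$$w_c\big[\chi(w_c)-\chi(\bar w_b)-\chi(y_c)+\chi(y_b)\big]+\zeta\big[\chi(\bar w_b)-\chi(y_b)\big].$$
The Lipschitz constant of $\chi$ on $[0,\omega]$ is $(i-1)\omega^{i-2}$. Hence
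$$|p_i(w)-p_i(\bar w)|\le(i-1)\omega^{i-2}D,\qquad p_2(w)-p_2(\bar w)=-\gamma+O(\Theta). \tag{23}$$
In particular, $|\gamma|\lesssim D$. Also $\alpha|\zeta|\lesssim D$, because $\alpha\lesssim y_b$.

Recall that $E_n=\sum_\pi\operatorname{sgn}(\pi)\prod_Cp_{|C|}$, where $\pi$ ranges over permutations of $[n]$ and $C$ over the cycles of $\pi$. For both $w$ and $\bar w$, we have $p_1=1$ and $p_i\le\omega^{i-1}$. At most $n^{2j}$ permutations have $n-j$ cycles. By (23), each of their products changes by at most $j\omega^{j-1}D$. Separating the transpositions, and then using (16), gives for $n\le t$
$$E_n(w)-E_n(\bar w)=\tbinom n2\gamma+O(\Theta+\omega D),$$
$$E_n(w^{-c})-E_n(\bar w^{-b})=-n\zeta+O(D+\omega|\zeta|).$$
By (17), for $0\le s\le\omega$,
$$F_w(s)-F_{\bar w}(s)=s\big[-t(t-1)\gamma+O(\Theta+\omega D)\big],$$
$$F_{w^{-c}}(s)-F_{\bar w^{-b}}(s)=s\big[t\zeta+O(D+\omega|\zeta|)\big].$$

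For $k\ne c$ we have $\nu_k=(1-\alpha)F_w(w_k)+\alpha F_{w^{-c}}(w_k)$. Therefore
$$\mu_k-\nu_k=tz_k+w_k\big[t(t-1)\gamma-t\alpha\zeta\big]+O(\omega)\big(|z_k|+w_kD+\Theta\big). \tag{24}$$
For node $c$, compare $\nu_c=\alpha+(1-\alpha)F_w(w_c)$ with the equation of the pivot. This gives
$$w_c(\mu_c-\nu_c)=tw_c(y_c-y_b-\zeta)+O(\omega D).$$
The right side is $O(D)$, and $y_c-y_b-\zeta=z_c-\bar z$. Summing over all nodes and using (6) and (19), we find
$$\Gamma\lesssim D+\varepsilon,\qquad \langle w,\delta\rangle=t\gamma-\alpha\zeta+O(\omega D+\varepsilon). \tag{25}$$

Insert (24) and (25) into (12). The terms in $\alpha\zeta$ cancel, and the remaining coefficient of $w_k\gamma$ is $t^2-t(t-1)=t$. Thus
$$tz_k=\tau_k+u_k+tw_k\gamma+O(\sqrt\omega)\big(|z_k|+u_k+w_kD+\Theta+\varepsilon\big).$$
Since $u_k\ge0$, its net contribution is nonnegative. Dropping it proves (22). ∎

## Appendix E: Proof of Theorem 2

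Fix an admissible pair. We first show that
$$\sum_kw_kz_k^-\lesssim\omega D+\Theta+\varepsilon. \tag{26}$$
For $k\ne c$, Lemma 7, Lemma 4 and $|\gamma|\lesssim D$ give $z_k^-\lesssim w_kD+\Theta+\varepsilon$, which suffices for these terms.

If $z_c<0$, then $c=b$ and $D\ge y_b^2$. From the definition of $\tau_b$ and (6),
$$\tau_b\le\mu_b-tw_b\Pr(b\notin\mathbf S,\ |\mathbf S|=r)=\mu_b-tw_b(1-O(\omega)).$$
Lemma 4 and (18) then give $w_b\le(1+O(\omega))y_b+O(\varepsilon)$. Hence $w_bz_b^-\lesssim\omega y_b^2+\varepsilon$, which completes the proof of (26).

By (26),
$$\gamma=G-\bar G-2\sum_kw_kz_k^-=\Xi+O(\omega D+\Theta+\varepsilon).$$
Since $w_k\le\omega$, inequality (22) becomes
$$z_k\ge\frac{\tau_k}t+w_k\big(\Xi-O(\sqrt\omega)D\big)-O(\sqrt\omega)\big(|z_k|+\Theta+\varepsilon\big)\qquad(k\ne c). \tag{27}$$

*Part 1.* Choose the pair of Lemma 6 with $D\lesssim\Xi/\kappa^2$. Since $\mu_1\le\kappa^4r^{-C_0}$, the middle term of (27) is nonnegative when $C_0$ is large. Using $\tau_k^-\lesssim\varepsilon$, we conclude that
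$$z_k^-\le\frac{\tau_k^-}t+O(\sqrt\omega)(\Theta+\varepsilon)\qquad(k<b). \tag{28}$$
This includes the case $k=c<b$, where $z_c^-=0$.

Put
$$\Delta=\sum_k|\mu_k-\mu_b|\,|w_k-\bar w_k|,\qquad \Lambda=\sum_{k<b}(\mu_k-\mu_b)z_k^- .$$
Solvers have $w_k-\bar w_k=-z_k$. Helpers have $\bar w_k=0$ and $\mu_k\le\mu_b$. Hence $\Lambda\le\Delta$ and
$$\langle w-\bar w,\mu\rangle=\sum_k(\mu_k-\mu_b)(w_k-\bar w_k)=2\Lambda-\Delta\le\tfrac32\Lambda-\tfrac12\Delta .$$

By (18), $\Theta\le2\Delta$. Apply (11) with $\phi_k=\max(\mu_k-\mu_b,0)$, whose sum is less than $t$. With (28), this gives
$$\Lambda\le\frac r2\,\varepsilon+O(\sqrt\omega)(\Delta+\varepsilon).$$
For large $C_0$, it follows that $\langle w-\bar w,\mu\rangle\le r\varepsilon-\Delta/4$. By the definitions of $\varepsilon$ and $\bar L$,
$$r(L-\bar L)=r\varepsilon-\langle w-\bar w,\mu\rangle\ge\Delta/4 .$$
This is (4). Together with Theorem 1, it gives $L^*(r)=\bar L$.

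*Part 2.* Choose instead the pair with $D\lesssim\Xi+\omega^2$. The middle term of (27) is then at least $-O(\omega^{7/2})$. This adds $O(\omega^{7/2})$ to the right side of (28). The same calculation gives $L\ge\bar L-O(\omega^{7/2})$, which is at least $\bar L-\mu_1^3$ for large $C_0$. ∎

## Appendix F: Proof of Theorem 3

Here $\alpha=0$, so $1-\mu_k=e_t(\bar w^{-k})/e_t(\bar w)$ for $k\le b$. Put
$$\mu_k^+=\frac{\bar w_k(1-\mu_k)}{\bar L}=\frac{\bar w_ke_t(\bar w^{-k})}{e_r(\bar w)} .$$
These numbers sum to $r$, whereas $\mu_1,\dots,\mu_b$ sum to $r-1$. The inequality $e_t^2\ge e_{t-1}e_{t+1}$, applied to $\bar w^{-k}$, gives $\mu_k^+\ge\mu_k$. Therefore
$$\frac1{\bar L}=\sum_{k\le b}\frac{\mu_k^+}{1-\mu_k}\ge\sum_{k\le b}\frac{\mu_k}{1-\mu_k}+\frac1{1-\mu_b}\ge\sum_{i=1}^r\frac{m_i}{m_i-1}.$$
Comparison with (1) proves the first claim. The second follows from Theorems 1 and 2, since $\bar w$ depends only on the first $r-1$ node sets.

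For $r=3$, uniqueness in Lemma 1 makes $\bar w$ constant on each of the first two node sets. Let $W_1,W_2$ be their total shares. A pair drawn from $P_{\bar w}$ must contain on average one node from each set. So it is equally likely to lie inside the first set and inside the second, which means
$$W_1^2\Big(1-\frac1{m_1}\Big)=W_2^2\Big(1-\frac1{m_2}\Big).$$
Solving with $W_1+W_2=1$ and substituting in (3) gives (5). ∎
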